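# Convergence of Minima in Partially Observed Control, with Sharp Worst-Case Rates in the Number of Mid-Course Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system in $\mathbb R^d$ is tracked in white noise through a sensor that the controller may adjust. Coefficients and costs are bounded, Lipschitz in the state and ½-Hölder in time, and the initial state is bounded. We determine, up to constants, the worst-case increase of the minimal cost when the control is chosen in $n$ stages instead of being revised continuously.

For a hidden diffusion the order is $n^{-1/(d+2)}$. Here the costs may also depend measurably on the initial state and, if the diffusion coefficient is uncontrolled, on the hidden noise. For noise-free dynamics the order is $n^{-1/d}$ when $d\ge3$. It is $n^{-2/d}$ when $d\ge5$ and, in addition, the costs depend on the hidden data only through the current state.

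**Keywords:** convergence of minima, partial observation, sensor scheduling, multistage stochastic optimization, mid-course maneuver problems, tree codes

---

Lucchetti and Wets [11] sought approximation theorems for minima that would reach continuous-time stochastic control. Their first example discretizes time in a deterministic problem. Their second approximates the distribution of the unknown initial state in a mid-course maneuver problem [17], where an open-loop control is revised once, after a period of tracking. Neither approximation changes the flow of information. To arrive at a continuous-time problem one must let the number $n$ of corrections grow, and this paper determines how fast the minima then converge.

Under full observation, Krylov [9] showed that controls held constant on $n$ intervals lose $O(n^{-1/6})$. Jakobsen, Picarelli and Reisinger [7] improved the exponent to $1/4$; see [8, 14] for related schemes. These exponents do not depend on the dimension. Under partial observation, discrete approximations are studied in [2, 10] and the choice of sensors in [1], but we know of no rate when the control acts on the sensor. Bounds for batched experiments, such as [13], concern particular loss functions.

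With a controlled sensor, the exponent does depend on the dimension. For bounded data, Lipschitz in the state and ½-Hölder in time, the worst-case loss has the following exact orders.

| Dynamics | Costs | Dimension | Order |
|---|---|---|---|
| diffusion | may depend measurably on the hidden data (condition 2) | $d\ge1$ | $n^{-1/(d+2)}$ |
| noise-free | may depend measurably on the initial state | $d\ge3$ | $n^{-1/d}$ |
| noise-free | depend on the hidden data only through the state | $d\ge5$ | $n^{-2/d}$ |

The upper bounds use equally spaced corrections. The lower bounds hold even for corrections at arbitrary stopping times, and the problems that attain them depend on $n$.

For the upper bounds, the controller keeps a reserve of Gaussian observations, draws on it to simulate a continuous strategy, and refills it one stage later. This builds on the completion of a martingale's variance by an independent Gaussian term, familiar from central limit theorems [3], and on dyadic decompositions as in [5].

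The lower bounds start from the binary tree that separates sequential from non-sequential complexity [15], in the spirit of pointer chasing [12]. That tree needs exponentially many sensors. We reduce this to linearly many by a random labeling modeled on the list tree codes of Braverman and Efremenko [4], which extend those of Schulman [16].

## 1. Framework and general results.

The horizon is $[0,1]$. The hidden data are $s=(\xi,W)$: an initial state $\xi$ with distribution $\mu$ on $[0,1)^d$, and an independent Brownian motion $W$ in $\mathbb R^d$. Their probability space is $(S,\pi)$. Actions lie in a Polish space $A$, a final decision lies in a Polish space $\mathcal D$, and all data are Borel. Vectors and matrices carry the Euclidean norm.

A *strategy* consists of a filtered probability space $(\Omega,(\mathcal F_t),P)$, an $(\mathcal F_t)$-Brownian motion $Y$ in $\mathbb R^q$, a progressively measurable control $u$ with values in $A$, and an $\mathcal F_1$-measurable decision $z\in\mathcal D$. On $\Omega\times S$ define

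$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,\qquad X_0=\xi,\qquad \phi_t=\phi(t,X_t,u_t),$$

$$L=\exp\Big(\int_0^1\phi_t\,dY_t-\frac12\int_0^1|\phi_t|^2dt\Big),\qquad F=\int_0^1f(t,X_t,u_t,s)\,dt+g(X_1,z,s),$$

where the *sensor* $\phi$ is a row vector. We write $\mathsf E$ for expectation under $P$, and $\mathbb E$ and $\|\cdot\|_r$ for expectation and norms under $P\otimes\pi$. The cost of the strategy is

$$J=\mathbb E[LF].$$

This is the wide-sense formulation of [6]. Under the measure $L\cdot(P\otimes\pi)$ the hidden data keep their law, and $dY=\phi_t^{\top}dt+dB$ with a Brownian motion $B$ independent of them. A filtration larger than that of $Y$ allows the controller to randomize.

A strategy has *$n$ stages* if there are stopping times $0=\tau_0\le\dots\le\tau_n=1$ such that, on $[\tau_k,\tau_{k+1})$, the control coincides with a $\mathcal B[0,1]\otimes\mathcal F_{\tau_k}$-measurable function. We call this function the *plan* adopted at $\tau_k$. As in [11], a plan may vary with time. Let $v$ be the infimum of $J$ over all strategies, and $v_n$ the infimum over those with $n$ stages. Our object is the gap $v_n-v$.

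**Condition 1.** *For a constant $\kappa\ge d$, the functions $b,\sigma,\phi,f,g$ are bounded by $\kappa$. They are Lipschitz in $x$ and ½-Hölder in $t$ with constant $\kappa$, uniformly in their other arguments.*

No continuity in the action or in $s$ is required, and $\sigma$ may be degenerate.

**Condition 2.** *Either $\sigma$ does not depend on the action, or $f$ and $g$ depend on $s$ only through $\xi$.*

The next two conditions describe special cases, and each implies condition 2.

**Condition 3.** *$\sigma=0$, and $f$ and $g$ depend on $s$ only through $\xi$.*

**Condition 4.** *$f$ and $g$ do not depend on the argument $s$.*

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,q,\kappa$. The *worst-case gap* under a set of conditions is the supremum of $v_n-v$ over all problems that satisfy them with given $d,q,\kappa$. We put $h=1/n$, $t_k=kh$ and $I_k=[t_k,t_{k+1}]$.

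The first lemma replaces $Y$ by a Brownian motion for which a given integrand is known one stage ahead. Let $\theta$ be a process of $N\times q$ matrices. Call a square integrable random vector $\Psi\in\mathbb R^N$ *announced* if for each $i$ there is a nonrandom $k$ such that $\Psi_i$ is $\mathcal F_{t_k}$-measurable and row $i$ of $\theta$ vanishes on $[0,t_k)$. Constant vectors are announced.

**Lemma 5.** *Let $\theta$ be progressively measurable, with $|\theta_t|\le1$. On an extension of $\Omega$ there are a Brownian motion $\tilde Y$ and two vectors $Z_0,Z_n$, each with law $\mathcal N(0,hI)$, such that:*

*(i) the increments of $\tilde Y$ on $I_k$ are independent of $\mathcal F_{t_{k+1}}\vee\sigma(\tilde Y_t,\,t\le t_k)$;*

*(ii) $\int_0^1\theta\,d\tilde Y-\int_0^1\theta\,dY=Z_n-Z_0$;*

*(iii) $\mathsf E\,(\Psi\cdot(Z_n-Z_0))^2\le4h\,\mathsf E|\Psi|^2$ for every announced $\Psi$.*

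**Proof.** The matrix $\Gamma_k=(hI-\int_{I_k}\theta\theta^\top dt)^{1/2}$ is well defined and $\mathcal F_{t_{k+1}}$-measurable. Adjoin a vector $Z_n\sim\mathcal N(0,hI)$, a Brownian motion $Y^0$, and standard normal vectors $\zeta^0_k$, independent of each other and of $\mathcal F_1$. The *auxiliary variables of index $k$* are $\zeta_k^0$ and the increments of $Y^0$ on $I_k$. For $k=n-1,\dots,0$ define

$$\delta_k=Z_{k+1}-\int_{I_k}\theta\,dY^0-\Gamma_k\zeta^0_k,\qquad d\tilde Y=dY^0+h^{-1}\theta^\top\delta_k\,dt\ \text{ on }I_k,$$

$$\zeta_k=\zeta_k^0+h^{-1}\Gamma_k\delta_k,\qquad Z_k=\int_{I_k}\theta\,dY+\Gamma_k\zeta_k .$$

Since $\int_{I_k}\theta\theta^\top dt+\Gamma_k^2=hI$, we have $\int_{I_k}\theta\,d\tilde Y+\Gamma_k\zeta_k=Z_{k+1}$. Subtracting the definition of $Z_k$ and summing gives (ii).

We show by backward induction that $Z_k$ has law $\mathcal N(0,hI)$ and is independent of $\mathcal F_{t_k}$. Assume this for $k+1$, and condition on $\mathcal F_{t_{k+1}}$. Then $(dY^0,\zeta_k^0)$ is a white noise on $L^2(I_k;\mathbb R^q)\oplus\mathbb R^N$, independent of $Z_{k+1}$. The map $x\mapsto h^{-1/2}(\theta^\top x,\Gamma_kx)$ embeds $\mathbb R^N$ isometrically in that space. The pair $(d\tilde Y,\zeta_k)$ is obtained by replacing the component of the noise along the range of this map by the independent standard normal vector $h^{-1/2}Z_{k+1}$. It is therefore again a white noise.

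Thus $\zeta_k$, the increments of $\tilde Y$ on $I_k$, and $\mathcal F_{t_{k+1}}$ are independent. Integrating out $\zeta_k$, we obtain

$$\mathsf E\big[e^{\mathrm i x\cdot Z_k}\mid\mathcal F_{t_k}\big]=e^{-h|x|^2/2}\,\mathsf E\Big[\exp\Big(\mathrm i\int_{I_k}x^\top\theta\,dY+\frac12\int_{I_k}|\theta^\top x|^2dt\Big)\Bigm|\mathcal F_{t_k}\Big]=e^{-h|x|^2/2}.$$

This completes the induction. The path of $\tilde Y$ before $t_k$ is a function of $\mathcal F_{t_{k+1}}$, $\zeta_k$ and the auxiliary variables of index below $k$. The latter are independent of everything used at steps $k$ and above, so (i) follows.

For (iii), the independence of $Z_n$ and $\mathcal F_1$ gives $\mathsf E(\Psi\cdot Z_n)^2=h\,\mathsf E|\Psi|^2$. Now let $\Psi_i$ be announced at $t_k$. Row $i$ of $\theta$ vanishes before $t_k$, so the steps below $k$ leave coordinate $i$ unchanged and do not use it to compute the other coordinates. Hence $Z_0^i=Z_k^i$ is independent of $\mathcal F_{t_k}\vee\sigma(Z_0^j,\,j\ne i)$. In the expansion of $\mathsf E(\Psi\cdot Z_0)^2$, apply this in each term to the index announced last. The cross terms vanish, and again we obtain $h\,\mathsf E|\Psi|^2$. □

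Given a strategy and such a process $\theta$, we define the *delayed strategy*, marked by primes. Let $Y'$ be an independent Brownian motion on $[0,h]$, continued by $Y'_{t+h}=Y'_h+\tilde Y_t$. Let $u'$ be a fixed action on $[0,h)$, and set

$$u'_{t+h}=u_t,\qquad z'=z,\qquad \mathcal F'_t=\mathcal F_{t_k}\vee\sigma(Y'_r,\,r\le t)\quad(t_k\le t<t_{k+1}).$$

By lemma 5(i), $Y'$ is an $(\mathcal F'_t)$-Brownian motion. So this is a strategy with $n$ stages and $\tau_k=t_k$. Put

$$D=\int_0^1\phi_t\,d\tilde Y_t-\int_0^1\phi_t\,dY_t .$$

Because $\phi$ is bounded, every moment of $L$ and $L'$ is bounded uniformly, also conditionally on $s$.

**Lemma 6.** *Assume conditions 1 and 2.*

*(i) The delayed strategy can be realized so that $\|F'-F\|_4+\|\log L'-\log L-D\|_4\le C\sqrt h$.*

*(ii) Under condition 4, the values of $LF$ for one strategy and two fixed initial states satisfy $\|LF(\xi)-LF(\bar\xi)\|_2\le C|\xi-\bar\xi|$.*

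**Proof.** Over time $h$, the processes $X$ and $X'$ move by at most $C\sqrt h$ in $L^4$. We claim that

$$\|X'_t-X_t\|_4\le C\sqrt h,\qquad \|X'_{t+h}-X_t\|_4\le C\sqrt h.\tag{1}$$

Either bound implies the other.

If $\sigma$ is uncontrolled, drive both equations by $W$. The drift part of $X'_t-X_t$ is

$$O(h)+\int_0^{(t-h)^+}\big[b(r+h,X'_{r+h},u_r)-b(r,X_r,u_r)\big]dr .$$

Its integrand has $L^4$ norm at most $C(\sqrt h+\|X_r'-X_r\|_4)$. The integrand of the martingale part is at most $\kappa|X'_r-X_r|$. The inequalities of Burkholder and Gronwall give the first bound in (1).

Otherwise the costs do not involve $W$. We may then enlarge $S$ and drive $X'$ by a Brownian motion $W'$ with $W'_{t+h}-W'_h=W_t$. Now $X'_{\cdot+h}$ and $X$ have the same control and the same noise, and their coefficients and initial values differ by $O(\sqrt h)$. The same inequalities give the second bound in (1).

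To prove (i), shift time by $h$ in the integrals that define $F'$ and $\log L'$. By (1), the integrands differ from those of the original strategy by $O(\sqrt h)$ in $L^4$, and so do the terminal costs. The two unmatched intervals of length $h$ contribute $O(\sqrt h)$.

For (ii), the same inequalities show that $X_t$, and hence $F$ and $\log L$, are Lipschitz functions of the initial state with values in $L^4$. Now use Hölder's inequality and

$$|e^y-e^x|\le(e^x+e^y)|y-x|.\tag{2}$$

□

The lower bounds rest on a combinatorial lemma. Fix integers $m$ and $K$. A *path* is a word $w\in\{-1,1\}^m$, and its *node* on level $l\in\{1,\dots,m\}$ is the prefix $w_{<l}=(w_1,\dots,w_{l-1})$. A *coordinate* on level $l$ is a pair $i=(l,j)$ with $1\le j\le K$. A *labeling* $\iota$ assigns to every node a coordinate on its level. For $M\in\mathbb R^{mK}$ let

$$\langle w,M\rangle=\sum_{l=1}^m w_l\,M(\iota(w_{<l})).$$

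By choosing the signs one after another, we can make every term nonnegative. In particular $\max_w\langle w,M\rangle\ge0$. With $m$ stages one can thus collect a sum of order $m$ from Gaussian entries of total variance $m$. The lemma says that this fails with a small fraction of that number of stages.

Recall that a random vector is *dominated in the convex order* by another if it gives every convex function an expectation that is no larger.

**Lemma 7.** *For every $\eta>0$ there are $K$ and $C_0$ such that, for every $m$, some labeling has the following property. Let $M_k=\Delta_1+\dots+\Delta_k\in\mathbb R^{mK}$, $k\le n$, be adapted to a filtration $(\mathcal G_k)$. Let $\gamma_k(i)\ge0$ be $\mathcal G_{k-1}$-measurable, with $\sum_{k,i}\gamma_k(i)\le m$. Suppose that, given $\mathcal G_{k-1}$, the vector $\Delta_k$ is dominated in the convex order by a vector of independent $\mathcal N(0,\gamma_k(i))$ variables. If $m\ge C_0n$, then*

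$$\mathsf E\max_w\,\langle w,M_n\rangle\le\eta m .$$

**Proof.** Choose $\beta\le1/3$ with $1/\beta$ an integer and $13\sqrt\beta\le\eta/2$. Let $B_0=5\beta^{-3}$, and take $K\ge B_0^2$ with $K^{\beta/4}>16$.

*Step 1: the labeling.* A *subtree* is a set of nodes, possibly empty, that is closed under taking prefixes. A *list* is a set of at most $m/\beta$ coordinates, with at most $B_0$ on each level. A subtree $T$ *fits* a list if at least $\beta|T|$ of its nodes have their labels in the list.

Label the nodes independently and uniformly. A given subtree with $t$ nodes fits a given list with probability at most $2^t(B_0/K)^{\beta t}\le2^tK^{-\beta t/2}$. There are at most $4^t$ such subtrees, and at most $(eK\beta)^{m/\beta}\le K^{m/\beta}$ lists. If $t\ge4m/\beta^2$, then $K^{m/\beta}\le K^{\beta t/4}$. Since $\sum_{t\ge1}(8K^{-\beta/4})^t<1$, we can fix a labeling for which

$$\text{every subtree that fits a list has fewer than }4m/\beta^2\text{ nodes.}\tag{3}$$

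*Step 2: a growing subtree.* Call $i$ *heavy* at stage $k$ if $\gamma_1(i)+\dots+\gamma_k(i)>\beta$. At most $m/\beta$ coordinates ever become heavy. Let $\mathcal L_k$ consist of the coordinates heavy at stage $k$, keeping on each level only the first $B_0$ to become heavy, with ties broken by index. These lists increase with $k$.

Start from $T_0=\emptyset$. Let $T_k$ be a maximal subtree that contains $T_{k-1}$ and fits $\mathcal L_k$, selected by a fixed rule. One exists because $T_{k-1}$ fits $\mathcal L_k$. Call a level *crowded* at stage $k$ if it carries more than $B_0$ heavy coordinates or more than $B_0$ nodes of $T_k$. All these objects are $\mathcal G_{k-1}$-measurable. By (3), at most $(m/\beta+4m/\beta^2)/B_0\le\beta m$ levels ever become crowded.

Fix a path $w$. Call a level $l$ *premature* if, at some stage $k$, we have $\iota(w_{<l})\in\mathcal L_k$ but $w_{<l}\notin T_k$. We prove by induction on $r$ that at most $\beta r$ of the levels $1,\dots,r$ are premature.

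Suppose that some are, and let $k$ be the last stage that witnesses this for any of them. The labels of all these premature levels lie in $\mathcal L_k$. The number $r'$ of nodes of $w$ in $T_k$ satisfies $r'<r$. If $\beta(r-r')$ or more levels in $(r',r]$ were premature, then adding the nodes of $w$ on the levels $r'+1,\dots,r$ to $T_k$ would give a larger subtree that fits $\mathcal L_k$. So there are fewer, and the induction hypothesis for $r'$ finishes the count.

*Step 3: splitting the sum.* Consider the term $w_l\Delta_k(i)$ of $\langle w,M_n\rangle$, where $i=\iota(w_{<l})$. It is

- of type 1 if $i$ is not heavy at stage $k$;
- of type 2 if, at stage $k$, $i$ is heavy, $w_{<l}\in T_k$, and level $l$ is not crowded;
- of type 3 otherwise.

Let $\Sigma_1(w),\Sigma_2(w),\Sigma_3(w)$ be the corresponding sums.

The variances $\gamma_k(i)$ attached to terms of type 1 add up to at most $\beta$ on each level. Successive conditioning gives $\mathsf Ee^{\lambda\Sigma_1(w)}\le e^{\lambda^2\beta m/2}$ for all real $\lambda$. There are $2^m$ paths, so

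$$\mathsf E\max_w\Sigma_1(w)\le\sqrt{2\beta\log2}\;m .$$

Terms of type 3 occur only on levels that are premature or become crowded, hence on at most $2\beta m$ levels. On a given level, the stages of type 1 form an initial interval and those of type 2 form an interval. Those of type 3 thus form at most two intervals and contribute at most $4\max_k|M_k(i)|$. Convex domination makes $M$ a martingale with $\mathsf E|M_n|^2\le m$. By the inequalities of Cauchy–Schwarz and Doob,

$$\mathsf E\max_w\Sigma_3(w)\le4\sqrt{2\beta m}\,\Big(\sum_i\mathsf E\max_kM_k(i)^2\Big)^{1/2}\le8\sqrt{2\beta}\;m .$$

For type 2, fix $k$ and condition on $\mathcal G_{k-1}$. Let $T$ be the set of nodes of $T_k$ that have heavy labels and lie on uncrowded levels. For a node $\alpha$ on level $l$, put $e_\alpha(w)=w_l$ if $w_{<l}=\alpha$, and $e_\alpha(w)=0$ otherwise. Stage $k$ contributes

$$G_w=\sum_{\alpha\in T}e_\alpha(w)\,\Delta_k(\iota(\alpha))$$

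to $\Sigma_2(w)$. The maximum of $G_w$ is convex in $\Delta_k$, so in bounding its expectation we may take $\Delta_k$ to be the dominating Gaussian vector. Different levels are then independent, and on each level at most two nodes have $e_\alpha(w)\ne e_\alpha(w')$. Hence

$$\mathsf E(G_w-G_{w'})^2\le4\sum_{\alpha\in T}\gamma_k(\iota(\alpha))\,|e_\alpha(w)-e_\alpha(w')| .$$

Order the paths lexicographically. Let $V_\alpha(w)$ be the variation of $e_\alpha$ up to $w$; it is at most 4. The right side above is at most $|t(w)-t(w')|$, where

$$t(w)=4\sum_{\alpha\in T}\gamma_k(\iota(\alpha))V_\alpha(w)\le16B_0\bar\gamma_k,\qquad \bar\gamma_k=\sum_i\gamma_k(i).$$

The Sudakov–Fernique inequality [18, theorem 7.2.11] says that, of two centered Gaussian families, the one with smaller mean square increments has the smaller expected maximum. Comparison with Brownian motion at the times $t(w)$ gives $\mathsf E\max_wG_w\le4\sqrt{B_0\bar\gamma_k}$.

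Since $\sum_k\sqrt{\bar\gamma_k}\le\sqrt{nm}$, the three bounds add up to at most $13\sqrt\beta\,m+4\sqrt{B_0nm}$. Take $C_0=64B_0/\eta^2$. □

The two general theorems follow. The first applies whenever the sensor readings are close to a finite sum of products.

**Theorem 8. Approximation by strategies with $n$ stages.** *Assume conditions 1 and 2. Suppose that a strategy with cost $J$ admits a decomposition*

$$\phi_t=\Psi^\top\theta_t+r_t,$$

*where $\theta$ is progressively measurable and does not depend on $s$, $|\theta_t|\le1$, and $\Psi$ is jointly measurable and announced for almost every $s$. Then the delayed strategy has cost*

$$J'\le J+C\Big(h+h\,\mathbb E|\Psi|^2+\mathbb E\int_0^1|r_t|^2dt\Big)^{1/2}.$$

**Proof.** Announced factors can be taken out of the stochastic integrals. So lemma 5(ii) gives

$$D=\Psi\cdot(Z_n-Z_0)+\int_0^1r_t\,d\tilde Y_t-\int_0^1r_t\,dY_t .\tag{4}$$

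Bound the first term in $L^2$ by lemma 5(iii), applied for each $s$, and the others by Itô's isometry. Next,

$$J'-J=\mathbb E[L'(F'-F)]+\mathbb E[F(L'-L)].\tag{5}$$

By (2) and lemma 6(i), this is at most $C(\sqrt h+\|D\|_2)$. □

For the second theorem let $b=0$ and $f=0$, and let $\sigma$ be constant, so that $X$ depends on $s$ alone. Let $A$ be finite, and let $U(x,a)$ be a real function bounded by 2 that vanishes identically for one *idle* action. The sensor will be $\phi=\varepsilon U$, padded with zeros if $q>1$; only the first component of $Y$ then plays a role.

**Theorem 9. A lower bound for the gap.** *For every $c_0\in(0,1]$ there are positive constants $K,C_1,c_1,\varepsilon_0$, depending only on $c_0$, with the following property. Let $\chi_i$ be functions on $S$, indexed by the $mK$ coordinates, and put $\rho_i(t,a)=\int\chi_i\,U(X_t,a)\,d\pi$. Suppose that:*

*(a) the $\chi_i$ are orthogonal in $L^2(\pi)$, with mean zero and norm at most 1, and $|\chi_i|\le3$;*

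*(b) $|\rho_i|\le1$, and for each $(t,a)$ at most one $\rho_i(t,a)$ is nonzero;*

*(c) there are disjoint time slots of length $1/(2m)$, one for each level and in the order of the levels, and for each $i$ an action $a_i$ such that $\rho_i(t,a_i)\ge c_0$ during the slot of its level.*

*Then there is a cost $g(z,s)$ with $\mathcal D=\{-1,1\}^m$, bounded by 1 and depending on $s$ only through the $\chi_i$, such that*

$$v_n-v\ge c_1\varepsilon\qquad\text{whenever }0<\varepsilon\le\varepsilon_0\text{ and }m\ge C_1n .$$

**Proof.** Apply lemma 7 with $\eta=c_0/32$, and put $C_1=2C_0$. Let $\psi_w=m^{-1/2}\langle w,\chi\rangle\in L^2(\pi)$. For fixed $s$ and uniformly random $w$, this is a sum of $m$ martingale differences bounded by $3/\sqrt m$. Its fourth moment is therefore bounded by an absolute constant.

Obtain $\bar\psi_w$ by truncating $\psi_w$ at $\pm R$ and subtracting the mean. Call $w$ *good* if $\|\psi_w-\bar\psi_w\|_{L^2(\pi)}\le\eta$. The square of this norm averages to $O(R^{-2})$ over $w$. We can thus fix $R=R(\eta)$ so that all but a fraction $\eta^2$ of the paths are good. Put $g(w,\cdot)=-\bar\psi_w/(2R)$ for good $w$, and $g(w,\cdot)=0$ otherwise.

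For any strategy let

$$\Lambda=\int_0^1U(X_t,u_t)\,dY_t,\qquad M(i)=\sqrt m\int_0^1\rho_i(t,u_t)\,dY_t .$$

Then $\|\Lambda\|_2\le2$, $\mathsf E|M|^2\le m$, and $\int\psi_w\Lambda\,d\pi=\langle w,M\rangle/m$. If $L_t$ is the likelihood up to time $t$, then

$$L-1-\varepsilon\Lambda=\varepsilon\int_0^1(L_t-1)\,U(X_t,u_t)\,dY_t ,$$

which has $L^2$ norm $O(\varepsilon^2)$ for $\varepsilon\le1$. Each $g(w,\cdot)$ has mean zero, so

$$|2RJ+\varepsilon\Phi|\le2\eta\varepsilon+O(R\varepsilon^2),\qquad \Phi:=m^{-1}\,\mathsf E\big[\langle z,M\rangle;\ z\text{ good}\big].\tag{6}$$

Consider a strategy with $n$ stages. Insert the times $t_k$ among its stopping times. This gives $2n$ stages, some possibly empty, each of length at most $1/n$. At the start of each, run the plan in force for a full time $1/n$, or up to the horizon. By (b), the resulting increment of $M$ is conditionally Gaussian, with independent centered coordinates and total variance at most $m/n$.

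The actual increment is this stochastic integral stopped at the end of the stage. By optional stopping and Jensen's inequality, it is dominated by the Gaussian one in the convex order. Lemma 7, applied to $M/\sqrt2$ with $2n$ stages, gives $\Phi\le2\eta$.

Now consider the following strategy, which is idle outside the slots. In slot $l$ it uses $a_i$ with $i=\iota(w_{<l})$, and then takes $w_l$ to be the sign of $M(i)$. By (b) and (c), $M(i)$ moves only during that slot. It is conditionally centered Gaussian with variance at least $c_0^2/2$. The final decision is $z=w$.

This $w$ is uniformly distributed, and $\mathsf E\langle w,M\rangle/m\ge c_0/2=16\eta$. The variable $\langle w,M\rangle/m$ has second moment at most 1, so the paths that are not good contribute at most $\eta$. Hence $\Phi\ge15\eta$.

By (6), $2R(v_n-v)\ge9\eta\varepsilon-O(R\varepsilon^2)$. This proves the theorem once $\varepsilon_0$ is small enough. □

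## 2. A mid-course maneuver problem

Here, as in [11], the only uncertainty in the dynamics is the initial state:

$$\dot X_t=b(t,X_t,u_t),\qquad X_0=\xi\sim\mu .$$

The control both steers the system and selects the measurement.

**Theorem 10.** *Under conditions 1 and 3, with $d\ge3$, the worst-case gap lies between $cn^{-1/d}$ and $Cn^{-1/d}$. Under conditions 1, 3 and 4, with $d\ge5$, it lies between $cn^{-2/d}$ and $Cn^{-2/d}$. The upper bounds are achieved with equally spaced corrections. The two lower bounds hold for every $d\ge1$.*

**Proof.** *The first upper bound.* Choose the integer $p$ with $2^{pd}\le n<2^{(p+1)d}$, and let $\epsilon=2^{-p}$. Let $\Pi_j$ be conditional expectation under $\mu$ on the dyadic cubes of side $2^{-j}$. Put $H_0=\Pi_0$ and $H_j=\Pi_j-\Pi_{j-1}$. These are mutually orthogonal projections, and $H_j$ has rank at most $2^{jd}$. Let $(e_{j,i})_i$ be an orthonormal basis of its range.

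Fix a strategy. The flow is $e^\kappa$-Lipschitz in $\xi$, so $\xi\mapsto\phi_t$ is bounded and $C$-Lipschitz. Hence $\|H_j\phi_t\|_{L^2(\mu)}\le C2^{-j}$. For $0\le j\le p$ set

$$\omega_j=c\,2^{j}\,2^{(j-p)/4},\qquad \theta_t^{j,i}=\omega_j\int e_{j,i}\,\phi_t\,d\mu,\qquad \Psi_{j,i}=e_{j,i}(\xi)/\omega_j .$$

If $c$ is small, then $|\theta_t|\le1$. We have $\Psi^\top\theta_t=\Pi_p\phi_t$, so $|r_t|\le C\epsilon$. For fixed $\xi$ the vector $\Psi$ is constant, hence announced. Since $h\le2^{-pd}$,

$$h\sum_i\int\Psi_{j,i}^2\,d\mu\le C\epsilon^2\,2^{-(p-j)(d-5/2)} .\tag{7}$$

For $d\ge3$ these terms sum to $O(\epsilon^2)$, and theorem 8 gives $J'\le J+C\epsilon$.

*The second upper bound.* Now assume condition 4 and $d\ge5$, so that $\sqrt h\le\epsilon^2$. We use the same delayed strategy. From (5), lemma 6(i) and the inequality $|e^y-e^x-e^x(y-x)|\le(e^x+e^y)(y-x)^2$, we get

$$J'-J\le C\sqrt h+\mathbb E[LFD]+C\,\mathbb E[(L+L')D^2].$$

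For fixed $\xi$, the vectors $Z_0,Z_n$ in (4) are Gaussian and $|r_t|\le C\epsilon$. So $(\mathsf ED^4)^{1/2}\le C(h|\Psi|^2+\epsilon^2)$. By Cauchy–Schwarz for fixed $\xi$, followed by (7), the last term is $O(\epsilon^2)$.

For the middle term, average the square of the bound in lemma 6(ii) over pairs of points in one dyadic cube. This gives $\|(I-\Pi_j)(LF)\|_2\le C2^{-j}$, and therefore $\|H_j(LF)\|_2\le C\epsilon2^{p-j}$. Since $\Pi_pr_t=0$, formulas (4) and (7) give

$$\|H_jD\|_2\le C\epsilon\,2^{-(p-j)(d/2-5/4)}\quad(j\le p),\qquad \|(I-\Pi_p)D\|_2\le C\epsilon .$$

By orthogonality,

$$|\mathbb E[LFD]|\le C\epsilon^2\Big(1+\sum_{j=0}^p2^{-(p-j)(d/2-9/4)}\Big)\le C\epsilon^2 .$$

Thus $J'\le J+C\epsilon^2$.

*The lower bounds.* Take $b=0$, $\sigma=0$ and $f=0$. For an integer $Q$, let $\mu$ be uniform on the points of $[0,1)^d$ whose coordinates are multiples of $1/(5Q)$. Apart from the idle action, the actions are the frequencies $a\in\{Q+1,\dots,2Q\}^d$, and

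$$U(x,a)=\sqrt2\cos(2\pi a\cdot x).\tag{8}$$

None of the vectors $a$, $a+a'$, and $a-a'$ with $a\ne a'$ vanishes modulo $5Q$. So these functions are orthonormal in $L^2(\mu)$ and have mean zero.

Apply theorem 9 with $c_0=1$. Let $Q$ be the least integer such that $m=\lfloor Q^d/K\rfloor\ge C_1n$; then $Q\le Cn^{1/d}$. Assign distinct frequencies $a_i$ to the coordinates, and put $\chi_i=U(\xi,a_i)$. Hypotheses (a)–(c) hold, since $\rho_i(t,a)$ is 1 for $a=a_i$ and 0 otherwise.

For $\varepsilon=c/Q$ with $c$ small, the sensor $\varepsilon U$ satisfies condition 1. Hence $v_n-v\ge c/Q$, which is the first lower bound.

The function $g(w,\cdot)/(10Q)$ is 1-Lipschitz on the support of $\mu$. Extend it to a 1-Lipschitz function on $\mathbb R^d$, bounded by 1, and use that as the terminal cost. Condition 4 now holds. Since $X_1=\xi$, the gap has merely been divided by $10Q$, which gives the second lower bound. □

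## 3. A stochastic control problem

When the hidden state diffuses, information about its position at scale $2^{-j}$ goes out of date after a time of order $4^{-j}$. This adds 2 to the effective dimension.

**Theorem 11.** *Under conditions 1 and 2, for every $d\ge1$, the worst-case gap lies between $cn^{-1/(d+2)}$ and $Cn^{-1/(d+2)}$. The upper bound is achieved with equally spaced corrections.*

**Proof.** *The upper bound.* Choose the integer $p$ with $2^{p(d+2)}\le n<2^{(p+1)(d+2)}$, and fix a strategy. For $1\le j\le p$, divide $[0,1)$ into $4^j$ equal *windows of order $j$*, and let $G_j=2^{-j}\mathbb Z^d\cap[-n,n]^d$.

On a window $I$ of order $j$, let $X^j$ be a point of $G_j$ nearest to $X_{t_k}$, where $t_k$ is the last grid time not after the left end of $I$. Put $G_0=\{0\}$ and $X^0=0$. We have $h\le4^{-j}$ and $\operatorname{dist}(x,G_j)\le\sqrt d\,2^{-j}+|x|^2/n$ for $j\ge1$. Since $b$, $\sigma$ and $\xi$ are bounded, for every exponent $r$

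$$\|X_t\|_r\le C_r,\qquad\|X_t-X_t^j\|_r\le C_r2^{-j}.\tag{9}$$

We expand $\phi(t,X_t^p,u_t)$ as a telescoping sum. The indices are $i=(j,I,y,y')$, where $I$ is a window of order $j$, $y\in G_j$ and $y'\in G_{j-1}$. Set

$$\omega_i=c\,2^{(j-p)/4}\,2^{j(1-d/2)}\,(1+|y|)^{-d}\,(1+2^j|y-y'|)^{-d-1},$$

$$\theta^i_t=\omega_i\,1_I(t)\,\big[\phi(t,y,u_t)-\phi(t,y',u_t)\big],\qquad \Psi_i=\omega_i^{-1}\,1\{X^j=y,\ X^{j-1}=y'\text{ on }I\}.$$

Add one more index, with $\theta^0_t=c\,\phi(t,0,u_t)$ and $\Psi_0=1/c$. Then $\theta$ does not depend on $s$, the vector $\Psi$ is announced, and $\Psi^\top\theta_t=\phi(t,X^p_t,u_t)$. By (9), $\|r_t\|_2\le C2^{-p}$.

By the Lipschitz condition,

$$|\theta^i_t|^2\le\kappa^2c^2\,1_I(t)\,2^{(j-p)/2}\,2^{-jd}(1+|y|)^{-2d}(1+2^j|y-y'|)^{-2d}.$$

Sum over $y'$, then over $y$, and then over $j$. The total is at most $Cc^2$, so $|\theta_t|\le1$ for small $c$.

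For each window exactly one $\Psi_i$ is nonzero. By (9), its mean square is at most $C2^{(p-j)/2}2^{j(d-2)}$. Therefore

$$\mathbb E|\Psi|^2\le C\sum_{j=0}^p4^j\,2^{(p-j)/2}\,2^{j(d-2)}\le C2^{pd}.$$

Since $h2^{pd}\le4^{-p}$, theorem 8 gives $J'\le J+C2^{-p}$.

*The lower bound.* Keep $\mu$, the actions and the function (8) from section 2, but let $X_t=\xi+W_t$. Averaging first over $\xi$ and then over $W$ shows that $U(X_t,a)$ has mean zero. For frequencies $a,a'$ it also gives

$$\mathbb E\big[U(X_t,a)\,U(X_r,a')\big]=1_{\{a=a'\}}\,e^{-\lambda_a|t-r|},\qquad\lambda_a=2\pi^2|a|^2 .$$

Divide $[0,1]$ into $Q^2$ windows of length $2\delta=Q^{-2}$. For the midpoint $r$ of a window and a frequency $a$, put

$$\chi_{r,a}=U(X_r,a)-\frac{U(X_{r-\delta},a)+U(X_{r+\delta},a)}{2\cosh\lambda_a\delta}.$$

The covariance formula yields

$$\rho_{r,a}(t,a')=1_{\{a=a'\}}\,\frac{\sinh\big(\lambda_a(\delta-|t-r|)^+\big)}{\cosh\lambda_a\delta}.$$

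This vanishes outside the open window. It follows that the $\chi_{r,a}$ are orthogonal, with squared norm $\tanh\lambda_a\delta\le1$. They are also bounded by 3, so hypotheses (a) and (b) of theorem 9 hold. Moreover $\pi^2d\le\lambda_a\delta\le4\pi^2d$. Hence $\rho_{r,a}(t,a)\ge c_0$ on the middle half of the window, with $c_0$ depending only on $d$.

Take $K$ and $C_1$ from theorem 9. Give each window $\lfloor Q^d/K\rfloor$ consecutive levels, and assign distinct frequencies to their coordinates. Divide the middle half of the window equally among these levels. Then (c) holds with $m=Q^2\lfloor Q^d/K\rfloor$.

The least $Q$ with $m\ge C_1n$ is at most $Cn^{1/(d+2)}$. With $\varepsilon=c/Q$, conditions 1 and 2 hold, and theorem 9 gives $v_n-v\ge c/Q$. □

The upper bounds are uniform in $\mu$. We can therefore approximate the distribution of the initial state, as in [11], and the flow of information at the same time. Let $d_K(\mu,\mu')$ be the supremum of $\int\psi\,d(\mu-\mu')$ over 1-Lipschitz functions $\psi$. On the cube, this distance metrizes narrow convergence.

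**Corollary 12.** *Assume conditions 1 and 4. For all $n$ and all probability measures $\mu,\mu^\nu$ on $[0,1)^d$,*

$$|v_n(\mu^\nu)-v(\mu)|\le C\big(d_K(\mu^\nu,\mu)+n^{-1/(d+2)}\big).$$

*If $\sigma=0$ and $d\ge5$, the last term may be replaced by $n^{-2/d}$. In particular, the minima converge whenever $\mu^\nu\to\mu$ narrowly and $n\to\infty$, with no relation required between $n$ and $\nu$.*

**Proof.** The set of strategies does not depend on $\mu$. By lemma 6(ii), the cost of each strategy is the integral against $\mu$ of a $C$-Lipschitz function of $\xi$. Hence $|v_n(\mu^\nu)-v_n(\mu)|\le Cd_K(\mu^\nu,\mu)$. Now apply theorems 10 and 11. □

**Remark.** The dependence on the dimension comes entirely from the control of the sensor. If $\phi$ does not depend on the action, one can delay the control by $h$ and keep $Y$ unchanged. Then (1), (2) and (5) give $v_n-v\le Cn^{-1/2}$ in every dimension.

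Some cases are not settled here. With both hidden noise and condition 4, our results only place the worst-case gap between $cn^{-2/d}$ and $Cn^{-1/(d+2)}$. We have not determined the exact orders in the low dimensions excluded from theorem 10. Finally, the upper bounds use plans that vary with time, and they do not cover controls that must stay constant between corrections.

## References

[1] John S. Baras & Alain Bensoussan, "Optimal sensor scheduling in nonlinear filtering of diffusion processes," *SIAM J. on Control and Optimization* **27** (1989), 786–813.

[2] Alain Bensoussan & Wolfgang Runggaldier, "An approximation method for stochastic control problems with partial observation of the state – a method for constructing ε-optimal controls," *Acta Applicandae Mathematicae* **10** (1987), 145–170.

[3] Erwin Bolthausen, "Exact convergence rates in some martingale central limit theorems," *Annals of Probability* **10** (1982), 672–688.

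[4] Mark Braverman & Klim Efremenko, "List and unique coding for interactive communication in the presence of adversarial noise," *SIAM J. on Computing* **46** (2017), 388–428.

[5] Richard M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Annals of Mathematical Statistics* **40** (1969), 40–50.

[6] Wendell H. Fleming & Étienne Pardoux, "Optimal control for partially observed diffusions," *SIAM J. on Control and Optimization* **20** (1982), 261–285.

[7] Espen R. Jakobsen, Athena Picarelli & Christoph Reisinger, "Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems," *Electronic Communications in Probability* **24** (2019), arXiv:1901.01193.

[8] Aurya Javeed & Johannes Milz, "Sampling error in time-discretized stochastic optimal control," arXiv:2611.31632, 2026.

[9] Nicolai V. Krylov, "Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies," *Electronic Journal of Probability* **4** (1999), no. 2, 1–19.

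[10] Yunzhang Li, Xiaolu Tan & Shanjian Tang, "Discrete-time approximation of stochastic optimal control with partial observation," *SIAM J. on Control and Optimization* **62** (2024), 326–350.

[11] Roberto Lucchetti & Roger J-B Wets, "Convergence of minima of integral functionals, with applications to optimal control and stochastic optimization," IIASA WP-90-81, December 1990.

[12] Noam Nisan & Avi Wigderson, "Rounds in communication complexity revisited," *SIAM J. on Computing* **22** (1993), 211–219.

[13] Vianney Perchet, Philippe Rigollet, Sylvain Chassang & Erik Snowberg, "Batched bandit problems," *The Annals of Statistics* **44** (2016), 660–681.

[14] Athena Picarelli & Christoph Reisinger, "Probabilistic error analysis for some approximation schemes to optimal control problems," arXiv:1810.04691, 2018.

[15] Alexander Rakhlin, Karthik Sridharan & Ambuj Tewari, "Online learning via sequential complexities," *Journal of Machine Learning Research* **16** (2015), 155–186.

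[16] Leonard J. Schulman, "Coding for interactive communication," *IEEE Transactions on Information Theory* **42** (1996), 1745–1756.

[17] Richard Van Slyke & Roger J-B Wets, "Stochastic programs in abstract spaces," in *Stochastic Optimization and Control*, H. Karreman, ed., J. Wiley, New York, 1968, 24–45.

[18] Roman Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, 2018.
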